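# Twisted Interaction Sketching: Deterministic Learning of Weighted Graphs and Hypergraphs with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergraph with $n$ vertices, $m$ weighted edges and rank $d$ is a sparse polynomial of degree $d$, and an additive query evaluates it at a 0/1 point. For constant $d$ and $m=n^{\Omega(1)}$, the probabilistic method shows that some $O(m)$ queries, fixed in advance, determine every such hypergraph. It gives neither explicit queries nor an efficient decoder. Bshouty and Mazzawi (2010) listed a polynomial-time algorithm as open, even for graphs.

We give one whenever $m\ge n^{d-1+\delta}$ for a constant $\delta>0$. For graphs, this covers every polynomially large average degree. The algorithm, Twisted Interaction Sketching (TwIS), is *deterministic and non-adaptive*, and the weights may have any sign and magnitude. It combines the convolution hashing behind Interaction Hard Thresholding with a code on an algebraic curve, so that all hash buckets share one measurement budget.

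For all $m\ge n^\delta$, we also learn positively weighted hypergraphs deterministically with $O(m)$ queries in a constant number of rounds. One round suffices for graphs of bounded degeneracy.

## 1 Introduction

In coin weighing, a learner chooses $x\in\{0,1\}^n$ and sees a sparse linear function of $x$. In **graph reconstruction**, it sees a sparse quadratic function:

$$
\text{Coins: }\ \sum_i\theta_i x_i\qquad\qquad \text{Graphs: }\ \sum_{i<j}\theta_{ij}x_ix_j .
$$

More generally, a hypergraph of rank at most $d$ assigns weights $\theta_e$ to the nonempty sets $e\subseteq[n]$ with $|e|\le d$. Its edges are the sets of nonzero weight, and there are at most $m$ of them. An *additive query* $A\subseteq[n]$ returns

$$
Q(A)=\sum_{e\subseteq A}\theta_e .
$$

Recovering $\theta$ is the problem of exactly learning a sparse polynomial from value queries. It arises in genome sequencing and in the search for interactions between variables [4, 5].

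For constant $d$, the query complexity is $\Theta(m\log n/\log m)$, which is $\Theta(m)$ when $m=n^{\Omega(1)}$. A single set of queries works for all hypergraphs [3, 4]. Those proofs are non-constructive, and Figure 1 of [3] marks non-adaptive polynomial-time algorithms as open.

The **standard explicit approach** measures the syndrome of an error-correcting code bit by bit. It uses one bit of each answer, and so loses at least a factor $\log n$.

**The question:** Can optimal queries be written down, and their answers decoded, by a deterministic polynomial-time algorithm?

**Our answer** is yes when $m\ge n^{d-1+\delta}$. We start from the idea behind Interaction Hard Thresholding, due to Yang, Shen and Sanghavi [1] and based on Pagh [2]. If the hash of an interaction is the sum of the hashes of its variables, the hash table is a convolution. The table can then be obtained from product-form evaluations, and a code identifies its entries. They use this to avoid computing a large gradient. We use it to design queries.

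### 1.1 Main Contributions

Our main result, **Theorem 3**, is a deterministic, non-adaptive, polynomial-time algorithm that makes $O(m)$ queries when $m\ge n^{d-1+\delta}$. To our knowledge, no deterministic optimal algorithm was known in this range for signed weights, even with adaptivity. The ideas are as follows.

1. The signs in a Walsh–Hadamard convolution are also the characters of a group acting on a curve. Measuring each frequency with its own *twist* turns the hash table into the error pattern of one code. Decoding then depends on the total sparsity, however unevenly the buckets are loaded (**Theorem 1**).
2. This code is defined over a field of polynomial size. Each of its checks can still be obtained from $O(1)$ measurements with 0/1 coefficients, on average (**Lemma 7**).
3. Hypergraph queries need a coloring that separates the vertices of an edge. We let the coloring vary with the frequency, at a constant-factor cost (**Lemma 2**).
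4. The same tools apply to sparser instances, $m\ge n^\delta$. They give $O(m)$ queries in $O(1)$ rounds for positive weights (**Theorem 4**). They also give $O(m)$ non-adaptive queries for matchings, cycles, trees and planar graphs (**Corollary 5**).

We do not resolve the deterministic non-adaptive problem for general instances with $m\le n^{d-1+o(1)}$.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\oplus$ be addition in $\mathbb F_2^t$. We identify $S\subseteq[t]$ with its indicator vector and write $\chi_S(z)=(-1)^{\langle S,z\rangle}$. An array is $K$-sparse if it has at most $K$ nonzero entries. The parameters $d,\Delta$ and $\delta,\gamma\in(0,1]$ are constants. Implied constants and running-time exponents may depend on them.

## 2 Related Work

**Existence of optimal query sets.** Grebinski and Kucherov [5] proved that $O(\Delta n)$ non-adaptive queries suffice for unweighted graphs of degree at most $\Delta$. Grebinski [6] extended this to $\Delta$-degenerate graphs. Choi and Kim [4] treated all unweighted graphs with $m$ edges. Bshouty and Mazzawi treated arbitrary weights and constant rank [3, 7]. These arguments are probabilistic. An explicit bound of $O(n^2/\log n)$ holds for unweighted graphs [5].

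**Polynomial-time algorithms.** The closest results are adaptive.

- Mazzawi [8] gave a deterministic optimal algorithm for unweighted graphs.
- For graphs with positive weights, Bshouty and Mazzawi [9] obtained $O(m\log n/\log m+m\log\log m)$ queries deterministically.
- Kim [10] and Choi [11] reached the optimal bound for weighted graphs using randomness, the latter for arbitrary real weights.
- For hypergraphs whose weights do not cancel, Erginbas et al. [12] use $O(md\log(n/d))$ queries, or $O(md^2\log n)$ queries in $O(d^2\log n)$ rounds. Unlike us, they allow $d$ to grow.

For positive weights, constant rank and $m\ge n^\delta$, Theorem 4 removes the extra factors in [9, 12].

**Sketching interactions.** Convolution hashing with code-based extraction comes from [2]. It was applied to sparse interaction models, including higher-order ones, in [1]. Both papers use random hashes to limit collisions. Our sketch has to work for a fixed hash and a worst-case input.

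**Other tools.** Lemma 6 is a block-diagonal variant of the detecting matrices of Lindström [13] and Bshouty [14]. Lemma 7 transposes the curve-interpolation method of Bhargava, Ghosh, Kumar and Mohapatra [15]. Lemma 8 is an instance of Goppa's distance argument for algebraic geometry codes [16]. Error location follows Pellikaan [17], and lifting from a prime field follows Dixon [18]. We prove the versions that we need.

## 3 Twisted Interaction Sketching

We explain the method for a graph with weighted adjacency matrix $\Theta$.

Take a hash $h:[n]\to\mathbb F_2^t$ and form the array $C(z,j)=\sum_{i:h(i)=z}\Theta_{ij}$. It is $K$-sparse for $K=2m$. If $\sigma_i=\chi_S(h(i))$ and $x\in\{0,1\}^n$, then $\sigma^\top\Theta x$ equals

$$
\sum_{z\in\mathbb F_2^t}\ \sum_{j\in[n]}C(z,j)\,\chi_S(z)\,x_j . \tag{1}
$$

We call (1) the *Walsh measurement* $(S,x)$ of $C$. It costs $O(1)$ additive queries. Hyperedges can be hashed in the same way, because $\chi_S(z\oplus z')=\chi_S(z)\chi_S(z')$.

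**Decoding bucket by bucket is wasteful.** Suppose we use the same vectors $x$ at every frequency $S$ and invert the Walsh transform. Each bucket $z$ then receives an equal share of the measurements. For a fixed hash, a few buckets may contain all the edges. Providing separately for every dyadic load costs a logarithmic factor, which is the factor we want to save.

**The buckets are the sheets of a curve.** Over a finite field of odd characteristic, consider

$$
y_k^2=Y-\alpha_k,\qquad k=1,\dots,t. \tag{2}
$$

Give vertex $j$ a label $Y=\beta_j$. There are $2^t$ points of the curve above this label, one for each choice $z$ of signs of the square roots. Changing the signs by $z$ multiplies $y_S=\prod_{k\in S}y_k$ by $\chi_S(z)$.

We may therefore view $C$ as a sparse function on the curve. Its sum against $y_SY^u$ has the form (1), except that the coefficients $x_j$ are field elements. We show that $O(K)$ such sums determine $C$.

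The **remaining step** is to replace field elements by 0/1 coefficients. At one frequency, the required sums are about $K/2^t$ consecutive power sums with a common twist. When $K/2^t\ge n^\gamma$, they can be simulated together with constant overhead. An injective hash has $2^t\approx n$, which explains the condition $m\ge n^{1+\delta}$.

> **Algorithm 1: Twisted Interaction Sketching (TwIS)**
>
> 1. Hash a tuple $(i_1,\dots,i_{d-1})$ to the concatenation of its vertex names.
> 2. Design Walsh measurements with Algorithm 2 for the $O(1)$ arrays defined in Appendix C.2. Express each through at most $4^d$ additive queries.
> 3. Ask all these queries at once, along with all sets of fewer than $d$ vertices.
> 4. Decode the arrays with Algorithm 2, and read off the edges of size $d$.
> 5. Obtain the smaller edges by inclusion–exclusion.

> **Algorithm 2: Twisted Extraction** (details in Appendix A)
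>
> 1. For each $S$, build a 0/1 matrix $M_S$ that simulates the power sums twisted by $y_S$. Measure $(S,x)$ for every row $x$ of $M_S$.
> 2. Reduce the answers modulo a prime $p$, and form the moment matrix $H$.
> 3. Find the points whose evaluation vectors lie in the column space of $H$. Solve for the array entries modulo $p$ at those points.
> 4. Subtract this estimate from the measurements and divide by $p$. Repeat from step 2 until the positions found explain the original measurements exactly.

## 4 Theoretical Guarantees

We first state the guarantee for Algorithm 2 and then derive the learning results. Proofs are in Appendix C.

### 4.1 Preliminaries

The learner knows $n$, $d$ and the upper bound $m$. Answers are exact. Weights are arbitrary rationals, and polynomial time means polynomial in $n$ and their bit length. Query counts do not depend on the bit length.

A *round* is a batch of queries chosen before any of their answers is seen. A non-adaptive algorithm uses one round.

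Inclusion–exclusion gives

$$
\theta_e=\sum_{A\subseteq e}(-1)^{|e|-|A|}Q(A). \tag{3}
$$

If $m\ge n^d$, or if $n$ is bounded by a constant, (3) already solves the problem with $O(m)$ queries. We therefore assume that $m<n^d$ and that $n$ is sufficiently large.

### 4.2 Main Results

**Analysis of Twisted Extraction.**

**Theorem 1 (Recovering a sparse array).** *Let $t\ge1$ and $K\ge2^t\max(t,n^\gamma)$. One can construct $O(K/\gamma^4)$ Walsh measurements that distinguish all $K$-sparse real arrays on $\mathbb F_2^t\times[n]$. The construction, and the recovery of any $K$-sparse rational array, take deterministic time polynomial in $n$, $K$ and the bit length.*

For an ordered tuple $\mathbf i=(i_1,\dots,i_d)$ of distinct vertices, write $\theta_{\mathbf i}$ for the weight of its underlying set. The next lemma computes a convolution hash table for every vertex at a total cost of $O(m)$.

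**Lemma 2 (Hash tables from additive queries).** *Let $d\ge2$. There are positive integers $N(\mathbf i)$, computable from $n,d,\gamma$ and the underlying set of $\mathbf i$, with the following property. Let $h_1,\dots,h_{d-1}:[n]\to\mathbb F_2^b$ be any maps, where $2^bn^\gamma\le m$. Put $h(\mathbf i)=h_1(i_1)\oplus\dots\oplus h_{d-1}(i_{d-1})$. Then the table*

$$
T(z,j)=\sum_{\mathbf i:\ h(\mathbf i)=z,\ i_d=j}N(\mathbf i)\,\theta_{\mathbf i}
$$

*can be computed in deterministic polynomial time from $O(m)$ non-adaptive queries.*

**Non-adaptive learning.** An injective hash gives our main theorem.

**Theorem 3 (Main result).** *Let $d\ge2$ and $m\ge n^{d-1+\delta}$. A deterministic polynomial-time algorithm learns every weighted hypergraph of rank at most $d$ with at most $m$ edges, using $O(m)$ non-adaptive additive queries. The same queries distinguish all such hypergraphs with real weights.*

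**Remark (Optimality).** Fix $m'=\min\{m,\binom nd\}=\Omega(m)$ possible edges. Suppose a deterministic learner makes fewer than $m'$ queries on the empty hypergraph. Some nonzero rational weighting of those edges also answers zero to all of them, so the learner fails. Hence $\Omega(m)$ queries are necessary, even adaptively. For unweighted hypergraphs with $m\le n^{d-\Omega(1)}$, the counting bound $\Omega(m\log(n^d/m)/\log m)$ [3] is also $\Omega(m)$.

**Sparser instances.** For smaller $m$, an injective hash has too many buckets. With positive weights, earlier answers let us choose suitable smaller hashes.

**Theorem 4 (Constantly many rounds).** *Let $m\ge n^\delta$. A deterministic polynomial-time algorithm learns every hypergraph of rank at most $d$ with at most $m$ edges, all of positive weight, using $O(m)$ additive queries in $O(1)$ rounds.*

For the classical sparse graph families, fixed hashes suffice. A graph is $\Delta$-degenerate if every nonempty subgraph has a vertex of degree at most $\Delta$.

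**Corollary 5 (Bounded degree or degeneracy).** *Let $m\ge n^\delta$. A deterministic polynomial-time algorithm uses $O(m)$ non-adaptive queries to learn each of the following classes of loopless graphs with at most $m$ edges:*

- *(a) graphs of maximum degree at most $\Delta$, with arbitrary weights;*
- *(b) $\Delta$-degenerate graphs with positive weights.*

**Remark (Cut queries).** On loopless graphs, our algorithms only need the total weight between pairs of disjoint sets $A,A'$. This equals $(\mathrm{cut}(A)+\mathrm{cut}(A')-\mathrm{cut}(A\cup A'))/2$. All three learning results therefore also hold for graphs with cut queries.

## Appendix A. Details of Twisted Extraction

**Parameters.** Under the hypotheses of Theorem 1, set

$$
B=2^t,\qquad D=\lceil K/B\rceil+t,\qquad U=2D+t,\qquad s=\lceil\sqrt U\rceil,\qquad \ell=2\lceil2/\gamma\rceil .
$$

Then $\max(t,n^\gamma)\le U\le7K/B$. Choose a prime $p\in[2\ell s,4\ell s]$. Let $\mathbb F$ be the field with $p^\ell$ elements, and let $\mathbb F'$ be its subfield with $p^{\ell/2}$ elements. Since $\ell\ge4/\gamma\ge4$,

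$$
|\mathbb F'|\ge(2\ell)^{\ell/2}U^{\ell/4}\ge64\max(t,n).
$$

At least half of $\mathbb F'$ lies outside $\mathbb F_p$. We can therefore choose distinct elements

$$
\alpha_1,\dots,\alpha_t,\beta_1,\dots,\beta_n\in\mathbb F'\setminus\mathbb F_p .
$$

Every element of $\mathbb F'$ is a square in its quadratic extension $\mathbb F$. Fix $y_{jk}\in\mathbb F$ with $y_{jk}^2=\beta_j-\alpha_k$, and put $y_{j,S}=\prod_{k\in S}y_{jk}$. These elements are nonzero.

The field has $K^{O(1/\gamma)}$ elements. Its defining polynomial and all the choices above can thus be found by exhaustive search.

**Functions on the curve.** Let

$$
\mathcal R=\mathbb F[Y,y_1,\dots,y_t]\big/\big(y_k^2-(Y-\alpha_k):k\in[t]\big).
$$

This is a free $\mathbb F[Y]$-module with basis $\{y_S:S\subseteq[t]\}$. Multiplication is given by

$$
y_Sy_{S'}=y_{S\triangle S'}\prod_{k\in S\cap S'}(Y-\alpha_k). \tag{4}
$$

A position $P=(z,j)$ defines a ring homomorphism $\phi\mapsto\phi(P)$ from $\mathcal R$ to $\mathbb F$, through $Y\mapsto\beta_j$ and $y_k\mapsto(-1)^{z_k}y_{jk}$.

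For an array $C$ over $\mathbb F$, define its *moments* by

$$
\mu(S,u)=\sum_PC(P)\,(y_SY^u)(P)=\sum_{z,j}C(z,j)\,\chi_S(z)\,y_{j,S}\,\beta_j^u . \tag{5}
$$

The *evaluation vector* of $P$ and the *moment matrix* of $C$ are

$$
v(P)=\big((y_SY^u)(P)\big)_{S\subseteq[t],\ 0\le u<D},\qquad H=\sum_PC(P)\,v(P)v(P)^\top .
$$

**Measurements.** The matrix $M_S$ in Algorithm 2 is the one given by Lemma 7 with $\omega_j=y_{j,S}$.

## Appendix B. Technical Lemmas

**Lemma 6 (Weighted sums over disjoint blocks).** *Let $q\ge2$. Suppose each $j\in[n]$ has a block $a_j\in[q]$ and an integer weight $0\le w_j<q$. There is a 0/1 matrix with at most $56q$ rows such that, for every $a\in[q]$, the vector $(w_j\mathbf 1[a_j=a])_{j\in[n]}$ is an integer combination of its rows.*

**Lemma 7 (Twisted power sums from 0/1 rows).** *With the parameters of Appendix A, let $\omega_1,\dots,\omega_n\in\mathbb F$ be arbitrary. There is a 0/1 matrix with at most $56\ell^2p^2$ rows whose row space over $\mathbb F$ contains $(\omega_j\beta_j^u)_{j\in[n]}$ for every $0\le u<U$.*

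In both lemmas, the matrix and the combinations are computable in deterministic polynomial time.

**Lemma 8 (Distance).** *Let $C$ be a nonzero array over $\mathbb F$ with $\mu(S,u)=0$ for all $S\subseteq[t]$ and $0\le u<D$. Then $C$ has at least $B(D+1-t)$ nonzero entries.*

These lemmas are proved in Appendix D.

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 1

By Lemma 7, the number of measurements is at most

$$
56B\ell^2p^2=O(\ell^4BU)=O(K/\gamma^4).
$$

Let $W$ be the measurement matrix. Its entries lie in $\{-1,0,1\}$.

**Step I: Compute the moment matrix.** First suppose that $C$ is a $K$-sparse array over $\mathbb F_p$. Comparing (1) with (5) and applying Lemma 7, we obtain every $\mu(S,u)$ with $u<U$ as a known combination of the measurements at frequency $S$.

By (4), each entry of $H$ is a known combination of moments with $u\le2D-2+t<U$. So we can compute $H$.

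**Step II: Decode modulo $p$.** We have $B(D+1-t)\ge K+B\ge K+2$. By Lemma 8, any set of at most $K+1$ positions has linearly independent evaluation vectors.

Let $V$ have columns $v(P)$ for $P\in\operatorname{supp}C$. Then $H=V\operatorname{diag}(C(P))V^\top$. The diagonal matrix is invertible and $V^\top$ is surjective, so $H$ and $V$ have the same column space. By independence,

$$
P\in\operatorname{supp}C\quad\Longleftrightarrow\quad v(P)\text{ lies in the column space of }H.
$$

Test all $Bn$ positions. The moments with $u<D$ then give a linear system with matrix $V$, whose unique solution lists the nonzero entries of $C$.

**Step III: Real arrays.** Step II shows that $W$ is injective on $K$-sparse arrays over $\mathbb F_p$. Every $2K$-sparse array is a difference of two $K$-sparse arrays, so any set of at most $2K$ columns of $W$ is independent modulo $p$. Those columns have a nonzero integer maximal minor, and are therefore independent over $\mathbb R$. Hence $W$ distinguishes real $K$-sparse arrays.

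**Step IV: Decode rational arrays.** Rescale so that the observed vector $WC$ is integral. No entry of $C$ then has a denominator divisible by $p$. Otherwise, for some $k\ge1$, the array $p^kC$ would reduce to a nonzero $K$-sparse element of the kernel of $W$ modulo $p$.

Use Step II to find $C\bmod p$, represented by an array $C_0$ with entries in $\{0,\dots,p-1\}$. The array $(C-C_0)/p$ is supported inside $\operatorname{supp}C$ and has no denominator divisible by $p$. Its measurements $(WC-WC_0)/p$ are known, so we can repeat.

An entry whose numerator is divisible by $p$ exactly $k$ times is first found in iteration $k+1$. The number of iterations is therefore polynomial in the bit length.

After each iteration, try to solve the original system over $\mathbb Q$ using only the positions found so far. These positions lie in $\operatorname{supp}C$, whose columns are independent. The system is solvable exactly when the whole support has been found, and its solution is then $C$. ∎

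### C.2 Proof of Lemma 2

**Step I: Product-form evaluations.** As in [3], for pairwise disjoint sets $A_1,\dots,A_d$,

$$
\sum_{J\subseteq[d]}(-1)^{d-|J|}\,Q\Big(\bigcup_{k\in J}A_k\Big)=\sum_{\mathbf i\in A_1\times\dots\times A_d}\theta_{\mathbf i}.
$$

Indeed, an edge survives on the left exactly when it lies in the union and meets every $A_k$. Having at most $d$ vertices, it then has one vertex in each.

Let $x^1,\dots,x^d\in\{-1,0,1\}^n$ have disjoint supports. Splitting each into its positive and negative parts, we obtain

$$
\sum_{\mathbf i}\theta_{\mathbf i}\,x^1_{i_1}\cdots x^d_{i_d} \tag{6}
$$

from at most $4^d$ queries.

**Step II: Colorings.** Name the vertices by binary strings of length $\nu=\lceil\log_2n\rceil$. Pad the names and cut them into $G=\lceil4d^2/\gamma\rceil$ chunks of $\lceil\nu/G\rceil$ bits. A *projection* $\pi$ retains $d-1$ of the chunks, and so outputs $r=(d-1)\lceil\nu/G\rceil$ bits. There are $O(1)$ projections, and $dr\le\gamma\nu/4+d^2$.

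Let $N(\mathbf i)$ count the projections that are injective on the vertices of $\mathbf i$. To see that $N(\mathbf i)\ge1$, repeatedly retain a chunk that distinguishes two vertices not yet distinguished. Each choice increases the number of classes, so at most $d-1$ choices are needed.

Fix $\pi$, and regard its outputs as elements of $\mathbb F_{2^r}$. Put $c=\lceil\log_2d\rceil$, which is at most $r$ for large $n$. Identify the colors $1,\dots,d$ with distinct elements of $\mathbb F_2^c$. View $g\in\mathbb F_2^{dr}$ as a polynomial of degree less than $d$ over $\mathbb F_{2^r}$, and let $\kappa_g(i)$ be the first $c$ bits of $g(\pi(i))$.

Consider the indicator and its Walsh expansion

$$
I_{\mathbf i}(g)=\prod_{k=1}^d\mathbf 1[\kappa_g(i_k)=k]=\sum_{w\in\mathbb F_2^{dr}}\widehat I_{\mathbf i}(w)\,\chi_g(w).
$$

If $\pi$ is not injective on $\mathbf i$, then $I_{\mathbf i}=0$. Otherwise, by interpolation, $g\mapsto(\kappa_g(i_k))_{k\le d}$ is a surjective $\mathbb F_2$-linear map onto $\mathbb F_2^{cd}$. In that case $I_{\mathbf i}$ is the indicator of an affine subspace of codimension $cd$. It has $2^{cd}$ nonzero Walsh coefficients, and $\widehat I_{\mathbf i}(0)=2^{-cd}$.

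**Step III: One sparse array per projection.** Put $t=b+dr$. Define an array on $\mathbb F_2^t\times[n]$ by

$$
C_\pi\big((z,w),j\big)=\sum_{\mathbf i:\ h(\mathbf i)=z,\ i_d=j}\theta_{\mathbf i}\,\widehat I_{\mathbf i}(w).
$$

It is $K$-sparse for $K=d!\,2^{cd}m$.

Given a frequency $(S,g)\in\mathbb F_2^b\times\mathbb F_2^{dr}$ and a vector $x\in\{0,1\}^n$, set

$$
x^k_i=\mathbf 1[\kappa_g(i)=k]\,\chi_S(h_k(i))\quad(k<d),\qquad x^d_i=\mathbf 1[\kappa_g(i)=d]\,x_i .
$$

These vectors have disjoint supports. For them, (6) equals

$$
\sum_{\mathbf i}\theta_{\mathbf i}\,I_{\mathbf i}(g)\,\chi_S(h(\mathbf i))\,x_{i_d}=\sum_{z,w,j}C_\pi\big((z,w),j\big)\,\chi_S(z)\chi_g(w)\,x_j .
$$

So every Walsh measurement of $C_\pi$ costs at most $4^d$ queries.

We have $K/2^t\ge n^\gamma/2^{dr}=\Omega(n^{3\gamma/4})$ and $t=O(\log n)$. For large $n$, Theorem 1 therefore applies with exponent $\gamma/2$. It recovers each $C_\pi$ from $O(m)$ non-adaptive queries. Finally,

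$$
T(z,j)=2^{cd}\sum_\pi C_\pi\big((z,0),j\big).\qquad ∎
$$

### C.3 Proof of Theorem 3

Query all sets of fewer than $d$ vertices. This takes $O(n^{d-1})=O(m)$ queries and, by (3), finds all edges of size less than $d$.

Put $b=(d-1)\nu$, where $\nu=\lceil\log_2 n\rceil$. Let $h_k(i)$ contain the name of $i$ in its $k$-th block of $\nu$ bits and zeros elsewhere. Since $2^b\le(2n)^{d-1}$, Lemma 2 applies with $\gamma=\delta/2$ for large $n$.

The map $\mathbf i\mapsto(h(\mathbf i),i_d)$ is injective, so

$$
\theta_{\mathbf i}=T(h(\mathbf i),i_d)/N(\mathbf i).
$$

All queries were chosen in advance. For real weights, Theorem 1 still shows that the answers determine each $C_\pi$, and hence $\theta$. ∎

### C.4 Proof of Theorem 4

It suffices to find the edges of size exactly $d$. We then subtract them from later answers and continue with rank $d-1$. At rank one, apply Theorem 1 with $t=1$ and $\gamma=\delta/2$ to the array $C(0,j)=\theta_{\{j\}}$, $C(1,j)=0$. Its Walsh measurements are additive queries.

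Now let $d\ge2$. Let $\Lambda_j$ be the set of strings $(i_1,\dots,i_{d-1})\in\mathbb F_2^{(d-1)\nu}$ that form an edge of size $d$ with $j$. Then $\sum_j|\Lambda_j|\le d!\,m$. We learn prefixes of these strings, adding up to $\lfloor(\log_2m)/(4d)\rfloor$ bits per round. This takes $O(1)$ rounds because $m\ge n^\delta$.

**The invariant.** After each round, every vertex $j$ is in one of two states:

- It is *marked*, and $|\Lambda_j|>m^{1-1/d}$.
- It is unmarked, and we know all prefixes of the current length that occur in $\Lambda_j$. There are at most $m^{1-1/d}$ of them.

We begin with every vertex unmarked and holding only the empty prefix.

**Choosing hashes.** A *candidate* for an unmarked vertex is an extension of one of its known prefixes to the next length. Each vertex has at most $m^{1-3/(4d)}$ candidates. A hash *isolates* a candidate if no other candidate of the same vertex has the same hash value.

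Put $b=\lceil(1-1/(2d))\log_2m\rceil$. Pad prefixes with zeros, and view them in the field with $2^{\max(b,(d-1)\nu)}$ elements. For each field element $a$, consider the hash that sends $w$ to the first $b$ bits of $aw$. This family has polynomial size.

For uniform $a$, two distinct prefixes collide with probability $2^{-b}$. A given candidate thus fails to be isolated with probability at most $m^{-1/(4d)}$. By searching the family, we find a hash that isolates all but an $m^{-1/(4d)}$ fraction of the candidates not isolated by an earlier choice. There are at most $nm\le m^{1+1/\delta}$ candidates, so $O(1)$ choices isolate them all.

**One round.** Taking a prefix and hashing it is an $\mathbb F_2$-linear map of $(i_1,\dots,i_{d-1})$. It therefore has the form required by Lemma 2. That lemma applies with $\gamma=\delta/(4d)$, since $2^bn^\gamma\le2m^{1-1/(4d)}\le m$.

Compute the tables for all chosen hashes in one round. For unmarked $j$, every string in $\Lambda_j$ extends a candidate. The cell of an isolated candidate is therefore the sum of $N(\mathbf i)\theta_{\mathbf i}$ over the strings extending that candidate. By positivity, the cell is nonzero exactly when the candidate occurs as a prefix. Mark $j$ if more than $m^{1-1/d}$ prefixes occur. This maintains the invariant.

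**Finishing.** At full length, we know every edge of size $d$ that contains an unmarked vertex, together with its weight. At most $d!\,m^{1/d}$ vertices are marked. In a last round, query all $O(m)$ sets of at most $d$ marked vertices and apply (3). ∎

### C.5 Proof of Corollary 5

Put $b=\lceil(\delta/2)\log_2n\rceil$, $\lambda=\lceil2/\delta\rceil$ and $L=2\Delta\lambda+1$. Assign to the vertices distinct polynomials of degree less than $\lambda$ over $\mathbb F_{2^b}$. Evaluating at $L$ distinct points gives hashes $h^{(1)},\dots,h^{(L)}$. Two vertices collide under fewer than $\lambda$ of them.

Lemma 2, with $d=2$ and $\gamma=\delta/4$, computes the corresponding tables $T_1,\dots,T_L$ from $O(m)$ non-adaptive queries.

Suppose $j$ has degree at most $\Delta$. Any vertex $i$ collides with a different neighbor of $j$ under at most $\Delta\lambda<L/2$ hashes. For $i\ne j$, the majority value of $T_k(h^{(k)}(i),j)$ is therefore $N(i,j)\theta_{\{i,j\}}$. This proves (a).

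For (b), let

$$
\Gamma_j=\{i:T_k(h^{(k)}(i),j)\ne0\text{ for all }k\}.
$$

By positivity, $\Gamma_j$ contains the neighborhood of $j$. By the collision bound, it equals that neighborhood when $j$ has degree at most $\Delta$. Thus $|\Gamma_j|\le\Delta$ holds exactly when $j$ has degree at most $\Delta$.

While edges remain, degeneracy provides a vertex with $1\le|\Gamma_j|\le\Delta$. Recover its edges as in (a), subtract them from all tables, and repeat. ∎

## Appendix D. Proofs for Appendix B

### D.1 Proof of Lemma 6

Let $r\ge1$ be least with $\binom{3r}{r}\ge q$. Successive values of $\binom{3r}{r}$ have ratio at most $27/4$, so $\binom{3r}{r}\le7q$. Identify the blocks with distinct $r$-subsets of $[3r]$.

Index rows by the sets $R\subseteq[3r]$ with $|R|\le r$. For $1\le k\le r$ we have $\binom{3r}{k-1}\le\frac12\binom{3r}{k}$, so there are at most $14q$ rows.

First assume that every $w_j\le2^{r-1}$. The set $a_j$ has $2^{r-1}$ subsets whose size has the same parity as $r$. Let $\mathcal F_j$ consist of $w_j$ of them, and put

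$$
M(R,j)=\mathbf 1[R\cap a_j\in\mathcal F_j].
$$

For every block $a$, we claim that

$$
\sum_{R\subseteq a}(-1)^{r-|R|}M(R,j)=w_j\,\mathbf 1[a_j=a].
$$

If $a=a_j$, each member of $\mathcal F_j$ contributes $1$. Otherwise there is an element $k\in a\setminus a_j$, and the terms for $R$ and $R\triangle\{k\}$ cancel.

For general weights, note that $(2^{r-1}+1)^4\ge8^r\ge q$. Write each weight with four digits in base $2^{r-1}+1$, apply the construction to each digit, and stack the four matrices. ∎

### D.2 Proof of Lemma 7

Write $\mathbb F=\mathbb F_p(\xi)$. Choose polynomials $f_j,g_j$ over $\mathbb F_p$, of degree less than $\ell$, with

$$
f_j(\xi)=\beta_j,\qquad g_j(\xi)=\beta_j^s .
$$

The polynomial $f_j$ is nonconstant because $\beta_j\notin\mathbb F_p$.

Lagrange interpolation gives elements $c_\tau\in\mathbb F$ such that $\phi(\xi)=\sum_{\tau\in\mathbb F_p}c_\tau\phi(\tau)$ for every polynomial $\phi$ of degree less than $p$. Write $u=u_0+su_1$ with $0\le u_0,u_1<s$. The degree of $f_j^{u_0}g_j^{u_1}$ is less than $2\ell s\le p$. With the convention $0^0=1$, we get

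$$
\omega_j\beta_j^u=\sum_{\tau\in\mathbb F_p}\omega_jc_\tau\,f_j(\tau)^{u_0}g_j(\tau)^{u_1}. \tag{7}
$$

For each $a\in\mathbb F_p$, the equation $f_j(\tau)=a$ has fewer than $\ell$ solutions. Define a *layer* for every pair $(a,k)\in\mathbb F_p\times[\ell]$. If the equation has a $k$-th solution $\tau$, give $j$ the block $g_j(\tau)\in\mathbb F_p$ and the weight $\omega_jc_\tau$ in that layer. Otherwise give it weight zero and any block.

Let $\psi_{a,k,a'}\in\mathbb F^n$ list the weights in layer $(a,k)$ of the indices in block $a'$, with zeros elsewhere. Regrouping (7) gives

$$
(\omega_j\beta_j^u)_{j\in[n]}=\sum_{a,k,a'}a^{u_0}(a')^{u_1}\,\psi_{a,k,a'} .
$$

The coefficients do not depend on $j$. It therefore suffices to span the vectors $\psi_{a,k,a'}$.

In each layer, expand the weights in the basis $1,\xi,\dots,\xi^{\ell-1}$, representing the coordinates by integers in $\{0,\dots,p-1\}$. Apply Lemma 6 with $q=p$ to each coordinate. The resulting rows span every $\psi_{a,k,a'}$ over $\mathbb F$. There are $p\ell$ layers, $\ell$ coordinates per layer, and at most $56p$ rows per coordinate. ∎

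### D.3 Proof of Lemma 8

We construct a nonzero rational function that vanishes to order at least $B(D+1-t)$ at infinity and has at most $|\operatorname{supp}C|$ finite poles, counted with multiplicity. The degree of a rational function means the degree of its numerator minus that of its denominator.

**Step I: Encode the moments.** Put

$$
r_{j,S}=y_{j,S}\sum_zC(z,j)\chi_S(z),\qquad R_S(Y)=\sum_{j=1}^n\frac{r_{j,S}}{Y-\beta_j}.
$$

The expansion of $R_S$ at infinity is $\sum_{u\ge0}\mu(S,u)Y^{-u-1}$. Hence $\deg R_S\le-D-1$.

The Walsh transform is invertible in odd characteristic, each $y_{j,S}$ is nonzero, and the $\beta_j$ are distinct. Since $C\ne0$, some $R_S$ is nonzero.

**Step II: Take a norm.** We use the following case of Kummer theory [19]. Suppose $a_1,\dots,a_t$ are nonzero elements of a field $E$ of characteristic other than $2$, and no product of a nonempty subset of them is a square. Then $E[y_1,\dots,y_t]/(y_k^2-a_k:k\in[t])$ is a field of degree $2^t$ over $E$.

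This applies to $E=\mathbb F(Y)$ and $a_k=Y-\alpha_k$, since each such product has a simple zero. Write $\bar S=[t]\setminus S$. The element

$$
\rho=\sum_SR_S(Y)\,y_{\bar S}
$$

is nonzero in the resulting field. Its multiplication matrix $Z(Y)$, in the basis $\{y_S\}$, therefore has nonzero determinant.

Let $E_S(Y)$ be the multiplication matrix of $y_{\bar S}$, so that $Z=\sum_SR_SE_S$. By (4), the entries of $E_S$ are polynomials of degree at most $t$. It follows that

$$
\deg\det Z\le B(t-D-1), \tag{8}
$$

and that the finite poles of $\det Z$ lie among the $\beta_j$.

**Step III: Bound each pole.** Let $k_j$ be the number of $z$ with $C(z,j)\ne0$. We can write

$$
Z(Y)=\frac{Z_j}{Y-\beta_j}+(\text{a matrix with no pole at }\beta_j),\qquad Z_j=\sum_Sr_{j,S}E_S(\beta_j).
$$

The matrix $Z_j$ represents multiplication by $\rho_j=\sum_Sr_{j,S}y_{\bar S}$ on $\mathcal R/(Y-\beta_j)$.

Evaluation at the $B$ points $(z,j)$ is an algebra isomorphism from this quotient to $\mathbb F^B$. Indeed, its matrix $(\chi_S(z)y_{j,S})_{z,S}$ is the Walsh matrix times an invertible diagonal matrix. So the rank of $Z_j$ is the number of these points at which $\rho_j$ is nonzero. By orthogonality of characters,

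$$
\begin{aligned}
\rho_j(z',j)&=\sum_S\sum_zC(z,j)\,\chi_S(z)\,\chi_{\bar S}(z')\,y_{j,S}\,y_{j,\bar S}\\
&=y_{j,[t]}\,\chi_{[t]}(z')\sum_zC(z,j)\sum_S\chi_S(z\oplus z')\\
&=B\,y_{j,[t]}\,\chi_{[t]}(z')\,C(z',j).
\end{aligned}
$$

The factor multiplying $C(z',j)$ is nonzero in $\mathbb F$. Hence $Z_j$ has rank $k_j$.

After constant invertible row operations, only $k_j$ rows of $Z(Y)$ have a pole at $\beta_j$, and these poles are simple. So $\det Z$ has a pole of order at most $k_j$ there.

**Step IV: Count.** The function $\det Z(Y)\prod_j(Y-\beta_j)^{k_j}$ is a nonzero polynomial, so its degree is nonnegative. By (8),

$$
|\operatorname{supp}C|=\sum_jk_j\ge B(D+1-t).\qquad ∎
$$
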